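# Symmetry-breaking observers for position-aided navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnabel, Martin and Rouchon showed that an observer can be made symmetry-preserving without changing its linearization at an equilibrium. We ask whether symmetry remains free of cost for small motions around that equilibrium, and show that it does not. An observer is here a copy of the system plus a correction, which may have any number of states that vanish under exact tracking. We require local convergence, up to unobservable errors, around every periodic trajectory in a given envelope, rest included. For inertial navigation aided by position alone, no such observer is invariant under the translations in a non-vertical direction, however small the envelope around rest. Yet for any bounds on horizontal position and speed we construct one with no extra state, whose gain depends on position. For continuously differentiable gains, a sum rule equates the small-vibration convergence rate, integrated over frequency, with a measure of the broken symmetry. The results are derived for a class of second-order systems and applied to three examples.

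## I. Introduction

Since the work of Bonnabel, Martin and Rouchon [1], it has been common to give an observer the symmetries of the system it observes; see for instance [2], [3], [4]. Section II-F of [1] proves that nothing is lost by doing so at an equilibrium. The conclusion of [1] suggests that symmetries should then help to obtain convergence around every trajectory. We ask the opposite question: can preserving a symmetry rule out convergence around every trajectory, when breaking it would allow this? It can, already for translations and for arbitrarily small motions. We treat a mass under an unknown load, a planar vehicle, and position-aided inertial navigation. For the last we determine exactly which connected groups of Earth-frame symmetries can be preserved (Theorem 4).

The theory concerns second-order systems with measured position, whose input is distorted by an unknown affine map. We call an observer universal on an envelope if its linearized error tends to an unobservable error around every periodic trajectory in it, rest included. Suppose that exactly one parameter is unobservable at rest. We identify critical directions along which a universal observer cannot be translation invariant (Theorem 1). The gain may be any continuous function of the remaining variables, and the correction may filter the output error to any order. For $C^1$ gains, Theorem 2 quantifies the obstruction. Conversely, every system of the class has a universal observer without extra states on any bounded set of positions and velocities (Theorem 3).

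Section II gives the definitions, the obstruction, the sum rule and the construction. Section III treats the examples.

Invariant observers converging around permanent trajectories are built in [2]. Position-aided navigation is solved in [3] with a Riccati equation and in [5] with auxiliary dynamics. Those gains remember the past motion, so Theorem 1 does not apply to them. The observer of [6] has no auxiliary state but uses a magnetometer. In adaptive control it is classical that a gradient law acting through relative degree two fails at some frequencies [7], and that filtering the regressor is a remedy [8]. That instability concerns a given update law, whereas Theorem 1 covers all invariant corrections, and Theorem 3 shows that giving up invariance is another remedy. We know of no earlier result of either kind. We borrow Bode's resistance integral [9], the design of a gain from a metric that decreases on the kernel of the output [10], and a theorem of Procesi on products of matrices [11].

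## II. Pre-observers and convergence around periodic trajectories

### A. The systems and their symmetries

Let $H$ be a closed group of affine transformations of $\mathbb R^n$, with Lie algebra $\mathfrak h$, and let $g\in\mathbb R^n$. Consider

$$
\dot q=w,\qquad \dot w=g+R\cdot u,\qquad \dot R=R\,\Omega,\qquad y=q. \tag{1}
$$

The state is $x=(R,w,q)\in H\times\mathbb R^n\times\mathbb R^n$. The inputs $u\in\mathbb R^n$ and $\Omega\in\mathfrak h$ are known. We write $a=g+R\cdot u$ for the acceleration.

In the sense of [1], the system is invariant, with equivariant output, under the translations of $q$. It is also invariant under the changes of body frame $(R,u,\Omega)\mapsto(Rh,\,h^{-1}\cdot u,\,h^{-1}\Omega h)$, $h\in H$.

An element $\theta\in\mathfrak h$ is an affine map of $\mathbb R^n$, so we can write

$$
\theta\cdot(a-g)=B_0\theta+B(a)\theta ,
$$

with $B(a)$ linear in $a$. Put $\mathfrak k=\ker B_0$.

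### B. Pre-observers and universality

**Definition 1.** A *pre-observer* is a system

$$
\dot{\hat x}=F(\hat x,\zeta,u,\Omega,y),\qquad \dot\zeta=Z(\hat x,\zeta,u,\Omega,y),\qquad \zeta\in\mathbb R^m,
$$

such that $F$ is the vector field (1) and $Z=0$ whenever $\zeta=0$ and $y=\hat q$. We assume that $F$, $Z$ and their first derivatives in $(\hat x,\zeta,y)$ are continuous in all arguments. The pre-observer is *invariant along* $d\in\mathbb R^n$ if $F$ and $Z$ are unchanged when the same multiple of $d$ is added to $\hat q$ and $y$.

For $m=0$ these are the notions of [1]. Taking $m>0$ allows integral action and other filters of the output error. Translations do not act on $\zeta$. Gains containing $|u|$, like those of the car in [1], are allowed.

Define the error $\xi=(\theta,v,p,\zeta)$ by $\exp\theta=\hat RR^{-1}$, $v=\hat w-w$ and $p=\hat q-q$. The correction vanishes when $p=0$ and $\zeta=0$. The linearized error equation is therefore

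$$
\dot\xi=M\xi:=
\begin{pmatrix}0\\ (B_0+B(a))\theta\\ v\\ 0\end{pmatrix}
-L(x,u,\Omega)\begin{pmatrix}p\\ \zeta\end{pmatrix}, \tag{2}
$$

with a continuous gain $L$. Invariance along $d$ makes $L$ constant in the direction $d$ of the variable $q$.

Along a given trajectory, call $(\theta,0,0,0)$ a *hidden error* if $(B_0+B(a(t)))\theta=0$ for all $t$. These are exactly the errors that the linearized system does not reveal at its output. They are constant solutions of (2) for every gain. The trajectory is *observable* if zero is its only hidden error. At *rest* ($w=a=0$, $\Omega=0$) the hidden errors form the space $\mathfrak k$.

**Definition 2.** A pre-observer *converges around* a smooth periodic trajectory if every solution of (2) tends to a hidden error. It is *universal* on a set of values of $(q,w,a)$ if it converges around every smooth periodic trajectory that stays in this set, rest included.

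Around an observable periodic trajectory, this is local exponential convergence. In navigation, convergence at rest means that a parked observer finds its position, its velocity and the vertical.

### C. Motions along a critical direction

In this subsection and the next two, $\mathfrak k$ has dimension one and is spanned by $e_0$.

**Definition 3.** A vector $d\in\mathbb R^n$ is *critical* if $b:=B(d)e_0\neq0$ and there is $e_1\in\mathfrak h$ with $B_0e_1=b$ and $B(d)e_1=0$.

During a motion along $d$, the errors $e_0$ and $e_1$ thus act on $\dot v$ in the same direction $b$, one in proportion to the acceleration and the other as a bias.

Fix a critical $d$ and a rest state $(R_0,0,q_0)$. A *motion along $d$* has $R=R_0$, $\Omega=0$ and position $q_0+q(t)d$. Until the end of Section II-E, the letters $q$, $w=\dot q$ and $a=\ddot q$ denote scalar coordinates along $d$.

Every non-constant periodic motion along $d$ is observable. Indeed $a$ takes two different values, so a hidden error satisfies $B_0\theta=B(d)\theta=0$, which forces $\theta=0$.

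We work with the adjoint equation

$$
\dot\lambda=N(q,w,a)\lambda,\qquad N(q,w,a):=M(q,-w,a)^T. \tag{3}
$$

The monodromy matrix of (3) along a periodic motion is the transpose of that of (2) along the time-reversed motion. All our classes of periodic motions are closed under time reversal, so it suffices to study the Floquet multipliers of (3).

Let $\lambda_0,\lambda_1,\lambda_2,\lambda_3$ be the scalar products of $\lambda$ with $(e_0,0,0,0)$, $(e_1,0,0,0)$, $(0,b,0,0)$ and $(0,0,b,0)$. The correction in (2) vanishes on the first three vectors. Hence, whatever the gain,

$$
\dot\lambda_0=a\lambda_2,\qquad \dot\lambda_1=\lambda_2,\qquad \dot\lambda_2=\lambda_3. \tag{4}
$$

Assume that the pre-observer converges around the chosen rest state. Then $0$ is a simple eigenvalue of $N(0,0,0)$ and the other eigenvalues have negative real part. By (4), $N(q,w,0)$ takes its values in the hyperplane $\{\lambda_0=0\}$. Its restriction to this hyperplane is Hurwitz at $q=w=0$, and so for small $q$ and $w$.

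Let $\lambda^*(q)$ be the null vector of $N(q,0,0)$ with $\lambda_0^*=1$. By (4), $\lambda_2^*=\lambda_3^*=0$. At rest, every solution of (3) tends to $\lambda_0\lambda^*(q)$.

### D. Invariant pre-observers are not universal

**Theorem 1.** *Let $\dim\mathfrak k=1$ and let $d$ be critical. Consider a pre-observer, with any $m\geq0$, that is invariant along $d$ and converges around a rest state. For every $\varepsilon>0$ there is $r\in(0,\varepsilon)$ such that one of the following holds.*

*(a) Some smooth observable periodic motion along $d$, with $|q|,|w|,|a|\leq\varepsilon$, gives (2) a real Floquet multiplier greater than $1$.*

*(b) Every periodic motion along $d$ with $|w|\leq r$ and $|a|\leq\varepsilon$ gives (2) the multiplier $1$.*

*In particular, no pre-observer invariant along $d$ is universal on a neighbourhood of a point $(q_0,0,0)$.*

So the observer either fails to use small motions, or is destabilized by some of them. The gain is only continuous and may vanish to infinite order, so the proof cannot rest on a Taylor expansion. We first prove a lemma that replaces one.

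By invariance, $N=N(w,a)$ and $\lambda^*$ do not depend on $q$. Fix $\varepsilon$. A *profile* is a Lipschitz function $w$ on a compact time interval, starting from $0$, with $|w|\leq r$ and $|\dot w|\leq\varepsilon$. Along a profile we solve (3) from $\lambda^*$. A *cruise* is an interval on which $w$ is constant, and a *ramp* is one on which $\dot w$ is constantly $\varepsilon$ or $-\varepsilon$.

For $|w|\leq r_0$, with $r_0$ small, define the seminorm

$$
\|\lambda\|_w=\sup_{t\geq0}\big|\big(e^{tN(w,0)}\lambda\big)_2\big| .
$$

During a cruise, $\dot\lambda$ is a solution lying in $\{\lambda_0=0\}$. So $\lambda_2=\dot\lambda_1$ solves a scalar linear differential equation whose characteristic polynomial ranges in a compact set of Hurwitz polynomials. For such equations the supremum norm of a solution is uniformly equivalent to the norm of its initial data. Hence there are $c>0$ and $C\geq1$ such that every cruise satisfies

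$$
|\lambda_2(t)|+|\lambda_3(t)|\leq Ce^{-ct}\|\lambda(0)\|_w . \tag{5}
$$

Let $S(T)$ be the supremum of $\|\lambda\|_w$ at the end of all profiles of duration at most $T$. It is finite and depends on $r$.

**Lemma 1.** *Let $0<\tau\leq1$. There are $r_\tau>0$ and constants $K(\tau,T)$, independent of $r$, such that $S(T)\leq K(\tau,T)\,S(\tau)$ for all $T$ and all $r\leq r_\tau$.*

*Proof.* We use the following result [11, Theorem 3.4]. There is an integer $\ell$, depending only on the size of the matrices, such that any word in any number of square matrices is a linear combination of words of length at most $\ell$ in the same matrices, the empty word included. The coefficients are polynomials in traces of products of the matrices. These polynomials depend only on the word and the size.

Put $\delta=\tau/(3\ell+1)$ and $r_\tau=\min(r_0,\varepsilon\delta)$. Let $P_w$ and $Q_w$ be the transition matrices of the ramps from $0$ to $w$ and from $w$ to $0$. These ramps last at most $\delta$. Call a *letter* the transition matrix of a profile that lasts at most $3\delta$ and ends at $0$. Letters and their inverses are bounded independently of $r$.

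Cut a profile of duration at most $T$ into $k\leq\lceil T/\delta\rceil$ pieces of duration at most $\delta$. Let the $j$-th piece go from $w_{j-1}$ to $w_j$, with transition matrix $\Phi_j$. Then $X_j=Q_{w_j}\Phi_jP_{w_{j-1}}$ and $Y_j=Q_{w_j}P_{w_j}$ are letters, and

$$
\Phi_k\cdots\Phi_1=P_{w_k}\,Y_k^{-1}X_k\cdots Y_1^{-1}X_1 .
$$

By the Cayley–Hamilton theorem, $Y_j^{-1}$ is a polynomial in $Y_j$ with bounded coefficients. The result quoted above then gives

$$
\Phi_k\cdots\Phi_1=\sum_i\gamma_i\,P_{w_k}W_i,\qquad \sum_i|\gamma_i|\leq K(\tau,T),
$$

where each $W_i$ is a product of at most $\ell$ letters. Each $P_{w_k}W_i$ is the transition matrix of a profile that lasts at most $\tau$ and ends at $w_k$. Apply this identity to $\lambda^*$ and use the triangle inequality for $\|\cdot\|_{w_k}$. ∎

*Proof of Theorem 1.* Along a profile put $J(t)=\int_0^t w\lambda_3$. Integrating (4) by parts gives

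$$
\lambda_0(t)=1-J(t)\quad\text{whenever } w(t)=0. \tag{6}
$$

A cruise at speed $w$ adds to $J$ the product of $w$ and the increment of $\lambda_2$. We look for a profile that ends at $0$ with $J<0$.

*1) Constants.* Choose the following, in this order and independently of $r$:

- $T_0$ with $Ce^{-cT_0}\leq1/2$. By (5), the supremum defining $\|\lambda\|_w$ is attained in $[0,T_0]$.
- $T_1\geq T_0+1$ with $(C/c)e^{-cT_1}\leq1/(64C)$.
- $c_1=1/(64CT_1)$, $c_2=\min\big(c_1,\,cc_1/(2C)\big)$ and $\tau=c_2/(8C)$.
- $T_2\geq T_1$ with $e^{-cT_2}\leq\tau$, and $T'=T_0+T_2+3$.
- $T_3$ with $e^{-cT_3}K(\tau,T')\leq\tau$, and $T=T'+T_3+1$.

Take $r\leq\min(r_\tau,\varepsilon/T)$, small enough for the estimates below, and write $S=S(\tau)$. The constants in $O(\cdot)$ do not depend on $r$, on $S$ or on the profile.

By Lemma 1 and (5), $\lambda_2$ and $\lambda_3$ are $O(S)$ up to time $T$. A ramp lasts at most $2r/\varepsilon\leq1$. It therefore changes $\lambda_1$ and $\lambda_2$ by $O(rS)$, and $J$ by $O(r^2S)$.

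*2) The case $S=0$.* By Lemma 1, $\lambda_2\equiv0$ along all profiles of any duration, so $\lambda_0\equiv1$. A periodic motion as in (b) has $w=0$ at some time. Its monodromy matrix $\Phi$ from that time satisfies $(\Phi^k\lambda^*)_0=1$ for all $k\geq 0$. If $\chi$ is the characteristic polynomial of $\Phi$, then $\chi(1)=(\chi(\Phi)\lambda^*)_0=0$. This is (b). From now on $S>0$.

*3) Excitation.* Take a profile of duration at most $\tau$ that ends at a speed $w_1$ with $S/2\leq\|\lambda\|_{w_1}\leq S$. Replacing $d$ by $-d$ if necessary, assume $w_1\geq0$. Along this profile $|\lambda_3|\leq CS$, so at its end

$$
|\lambda_2|\leq C\tau S,\qquad|\lambda_1-\lambda_1^*|\leq C\tau S,\qquad|J|\leq C\tau rS .
$$

We extend it to a time $t^*\leq T'-1$ at which

$$
|\lambda_2(t^*)|\geq c_2S,\qquad J(t^*)\leq3C\tau rS+O(r^2S). \tag{7}
$$

Start a cruise at $w_1$. If $\lambda_2\leq-c_1S$ at some time within the first $T_1$ units of the cruise, take this time as $t^*$. The cruise has added at most $C\tau rS$ to $J$, so (7) holds.

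Otherwise $\lambda_2$ reaches $S/2$ within time $T_0$. Since $|\lambda_3|\leq CS$, it then remains at least $S/4$ for a time $1/(4C)$. Let the cruise last $T_2$. Using (5) after time $T_1$, we see that it increases $\lambda_1$ by at least

$$
\frac S{16C}-c_1T_1S-\frac S{64C}\geq c_1S .
$$

It ends with $|\lambda_2|\leq C\tau S$. Now ramp down to $w=0$. At that point

$$
|J|\leq3C\tau rS+O(r^2S),\qquad \lambda_1-\lambda_1^*\geq\big(c_1-C\tau-O(r)\big)S,
$$

and $\lambda_0=1+O(rS)$ by (6).

If we stay at rest, $\lambda_1$ tends to $\lambda_0\lambda_1^*=\lambda_1^*+O(rS)$. Thus $\int_0^\infty\lambda_2\,dt\leq-c_1S/2$ for small $r$. By (5), this forces $\|\lambda\|_0\geq cc_1S/(2C)\geq c_2S$. So $|\lambda_2|\geq c_2S$ after a rest of duration at most $T_0$. Since $J$ is constant at rest, (7) holds again.

*4) Amplification.* From time $t^*$, ramp to the speed $r\,\operatorname{sign}\lambda_2(t^*)$, cruise for a time $T_3$, and ramp down to $0$. At the end of this cruise,

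$$
|\lambda_2|\leq Ce^{-cT_3}K(\tau,T')S\leq C\tau S .
$$

The cruise therefore adds at most $-c_2rS+C\tau rS+O(r^2S)$ to $J$. Altogether,

$$
J\leq rS\big(-c_2+4C\tau+O(r)\big)=rS\big(-c_2/2+O(r)\big)<0
$$

for small $r$. By (6), the transition matrix $\Phi$ of the whole profile satisfies $(\Phi\lambda^*)_0>1$. Throughout the profile, $|q|\leq rT\leq\varepsilon$.

*5) Closing the loop.* Return to $q=0$ by a ramp, a cruise at speed $\pm\eta$ and a ramp, and then rest for a time $1/\eta$. As $\eta\to0$, the return has a bounded transition matrix, and by (4) it changes $\lambda_0$ by $O(\eta|\lambda|)$. The transition matrix of the return followed by the rest thus tends to the projection $\Pi\lambda=\lambda_0\lambda^*$.

The monodromy matrix of the closed motion tends to $\Pi\Phi$. This matrix has rank one and the simple eigenvalue $(\Phi\lambda^*)_0>1$. So for small $\eta$ there is a simple real multiplier greater than $1$.

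Finally, mollify the periodic function $q$. The bounds are preserved, $w$ converges uniformly, and $a$ converges boundedly almost everywhere. Since $N$ is continuous, the monodromy matrix converges. A slightly mollified motion is non-constant, hence observable, and gives (a). ∎

### E. A sum rule

We now drop invariance and measure how much of it has to be broken. Put $\kappa(q)=\lambda_1^*(q)$. This number has a static meaning: at rest at position $q$, the initial error $e_1$ converges to the hidden error $\kappa(q)e_0$. For an observer invariant along $d$, $\kappa$ is constant.

**Theorem 2.** *Let $\dim\mathfrak k=1$ and let $d$ be critical. Consider a pre-observer with $C^1$ gain $L$ that converges around the rest state $q=0$. For each $\omega>0$, along the vibration $q=-\alpha\omega^{-2}\cos\omega t$, the largest Floquet exponent of (2) is $-\alpha^2\Lambda(\omega)+o(\alpha^2)$ as $\alpha\to0$. The function $\Lambda$ is rational and*

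$$
\int_0^\infty\Lambda(\omega)\,d\omega=\frac\pi4\,\kappa'(0). \tag{8}
$$

*Proof.* The monodromy matrix of (3) is $C^1$ in $\alpha$. At $\alpha=0$ it has the simple dominant eigenvalue $1$. For small $\alpha$, let $\lambda$ be the corresponding Floquet solution and $\gamma$ its exponent. Then $\mu=\lambda/\lambda_0$ is periodic and $C^1$ in $\alpha$. By (4),

$$
\dot\mu=N\mu-a\mu_2\,\mu,\qquad\gamma=\text{mean value of }a\mu_2 .
$$

Here $a=\alpha\cos\omega t$ and $\mu_2=O(\alpha)$, so the term $a\mu_2\mu$ is of second order.

Write $\mu=\lambda^*(q(t))+z$, so that $z_0=0$. To first order in $\alpha$,

$$
\dot z=N(0,0,0)z+n_ww+n_aa,
$$

where $n_w=(\partial_wN)\lambda^*-\partial_q\lambda^*$ and $n_a=(\partial_aN)\lambda^*$. By (4), both vectors lie in the stable hyperplane $\{\lambda_0=0\}$. Since $a=\dot w$, the transfer functions $G_j(s)$ from $w$ to $z_j$ are proper and stable.

The last two equations of (4) give $\kappa'(0)+sG_1=G_2$ and $sG_2=G_3$. Hence $G_2=O(1/s)$ at infinity, and

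$$
G_1(s)=-\kappa'(0)/s+O(s^{-2}).
$$

The transfer function from $a$ to $\mu_2=z_2$ is $G_2/s=\kappa'(0)/s+G_1$. Its first term is imaginary at $s=i\omega$. Therefore $\gamma=\frac12\alpha^2\operatorname{Re}G_1(i\omega)+o(\alpha^2)$, that is, $\Lambda=-\frac12\operatorname{Re}G_1(i\omega)$.

Cauchy's theorem in the right half-plane gives

$$
\int_0^\infty\operatorname{Re}G_1(i\omega)\,d\omega=\frac\pi2\lim_{s\to\infty}sG_1(s)=-\frac\pi2\kappa'(0),
$$

and (8) follows. ∎

For an invariant observer the integral vanishes. Convergence of order $\alpha^2$ at one frequency then forces divergence at another.

### F. Universal observers: a constructive method

We return to vector notation, and $\mathfrak k$ may have any dimension. Call a trajectory *uniformly observable* if, for some $T,c>0$ and all $t$, the solutions of (2) with $m=0$ and $L=0$ satisfy $\int_t^{t+T}|p|^2\geq c|\xi(t)|^2$.

**Theorem 3.** *Let $\mathcal D\subset\mathbb R^n$ be a subspace such that*

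$$
\operatorname{span}\{B(d)\theta:\ d\in\mathcal D,\ \theta\in\mathfrak k\}\cap\operatorname{im}B_0=\{0\}. \tag{9}
$$

*This always holds for $\mathcal D=\{0\}$. For every $\rho>0$ there is a smooth pre-observer with $m=0$ that is invariant along $\mathcal D$ and under changes of body frame, and is universal on*

$$
\mathcal E_\rho=\{\operatorname{dist}(q,\mathcal D)\leq\rho,\ |w|\leq\rho\}.
$$

*It also converges locally exponentially around every uniformly observable trajectory in $\mathcal E_\rho$ with bounded acceleration, periodic or not.*

*Proof.* Choose a scalar product on $\mathbb R^n$ that makes the two spaces in (9) orthogonal. This is harmless since $\rho$ is arbitrary. Choose any scalar product on $\mathfrak h$. Write $q_\perp$ for the projection of $q$ on $\mathcal D^\perp$, and put

$$
\beta=B_0\theta,\qquad\bar v=v-B(w)\theta .
$$

(In navigation, $\bar v$ is the linearized right-invariant velocity error of [3].) The component of $\theta$ orthogonal to $\mathfrak k$ is $O(|\beta|)$. By the choice of scalar product there is thus $c_0$ such that

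$$
|\beta\cdot B(w-w_\perp)\theta|\leq c_0|\beta|^2\quad\text{for }|w|\leq\rho .
$$

With $k_2=1+c_0$, define the quadratic form $V=\xi^T\Sigma(q_\perp,w)\xi$ by

$$
V=k_1\big(|\theta|^2+|p|^2\big)+|\bar v|^2+2\beta\cdot B(q_\perp)\theta-2k_2\,\bar v\cdot\beta-2p\cdot v. \tag{10}
$$

On $\mathcal E_{2\rho}$ the last three terms are bounded by a constant times $(|\theta|+|p|)(|\theta|+|p|+|\bar v|)$. Fix $k_1$ so large that $\Sigma$ is uniformly positive definite there.

Without correction, $\theta$ and $\beta$ are constant and $\dot{\bar v}=\beta$. Hence

$$
\dot V=2v\cdot\beta-2\beta\cdot B(w-w_\perp)\theta-2k_2|\beta|^2-2|v|^2+2p\cdot\big(k_1v-(B_0+B(a))\theta\big).
$$

Define the gain by

$$
L=\Sigma^{-1}\Gamma^T,\qquad\Gamma\xi=k_1v-(B_0+B(a))\theta+\tfrac12p. \tag{11}
$$

The correction adds $-2p\cdot\Gamma\xi$ to $\dot V$. On $\mathcal E_\rho$, the solutions of (2) therefore satisfy

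$$
\dot V\leq-|\beta|^2-|v|^2-|p|^2. \tag{12}
$$

Multiply $L$ by a smooth function of $(|q_\perp|^2,|w|^2)$, equal to $1$ near $\mathcal E_\rho$ and supported in $\mathcal E_{2\rho}$. With $E=\hat q-y$ and $L=(L_\theta,L_v,L_p)$ evaluated at $(\hat q_\perp,\hat w,g+\hat R\cdot u)$, the observer is

$$
\dot{\hat R}=\hat R\Omega-(L_\theta E)\hat R,\qquad
\dot{\hat w}=g+\hat R\cdot u-L_vE,\qquad
\dot{\hat q}=\hat w-L_pE. \tag{13}
$$

It has the stated invariances, and its linearized error equation is (2).

Consider a periodic trajectory in $\mathcal E_\rho$. By (12), all solutions of (2) are bounded and have $p\in L^2$. So the multipliers lie in the closed unit disc, and those of modulus one are semisimple. A Floquet solution with a multiplier of modulus one has $|p|$ periodic, hence $p\equiv0$, and is a hidden error. This proves universality.

Now consider a uniformly observable trajectory in $\mathcal E_\rho$ with $a$ bounded. The corrected and uncorrected solutions starting from $\xi(t)$ differ on $[t,t+T]$ by at most a constant times the $L^2$ norm of the corrected $p$. So the corrected solution satisfies $\int_t^{t+T}|p|^2\geq c'|\xi(t)|^2$, and (12) gives exponential decay. The nonlinear error equation is smooth in $\xi$ and in the bounded variables $(q_\perp,w,a)$. Local exponential convergence follows. ∎

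Only the term $2\beta\cdot B(q_\perp)\theta$ of (10) depends on position. It plays the part of a potential energy for the constant force $\beta$, and it requires an origin.

## III. Examples

### A. A mass under an unknown load

Consider $\ddot q=R_1u+R_2$, where the inverse mass $R_1>0$ and the load term $R_2$ are unknown constants. This is (1) with $n=1$, $g=0$, $\Omega=0$ and $H$ the group of increasing affine maps. Writing $\theta\cdot a=\theta_1a+\theta_2$, we get $e_0=(1,0)$ and $e_1=(0,1)$, and $d=1$ is critical. Universal observers exist for bounded position and speed, and none of them is translation invariant.

*a) Error equation.* The sum rule can be checked by hand. Place the three observable poles at rest at $-1$, and take

$$
\dot\theta_1=-(k_aa+k_ww+k_qq)\,p,\quad\dot\theta_2=-p,\quad\dot v=\theta_1a+\theta_2-3p,\quad\dot p=v-3p .
$$

*b) Convergence rate.* The transfer function from $\theta_1a$ to $p$ is $s/(s+1)^3$. This gives

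$$
\Lambda(\omega)=\frac{k_a\omega^2(3-\omega^2)+k_w(3\omega^2-1)+k_q(\omega^2-3)}{2(1+\omega^2)^3}.
$$

The terms in $k_a$ and $k_w$ integrate to zero, and the total is $-\pi k_q/4$. At rest $\theta_1-k_qq\,\theta_2$ is conserved, so $\kappa(q)=-k_qq$, in agreement with (8).

The invariant gradient law $(k_a,k_w,k_q)=(1,0,0)$ is destabilized by small vibrations with $\omega>\sqrt3$. The non-invariant law $(0,1,-3)$ has $\Lambda=4/(1+\omega^2)^3>0$.

*c) A rotor.* If $q$ is an angle, $\kappa$ is periodic and its derivative has mean zero. Consider any pre-observer with $C^1$ gain that converges at rest at every angle, whether invariant or not. By (8), either $\Lambda$ vanishes at all angles and frequencies, or small vibrations about some angle destabilize it.

### B. A planar vehicle

A vehicle moves on a floor and carries accelerometers, a gyroscope and a position sensor.

On a level floor, $H=SO(2)$, $g=0$ and $B_0=0$. Condition (9) holds with $\mathcal D=\mathbb R^2$. For bounded speed there is thus a universal observer that preserves all translations.

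An unknown constant slope adds an unknown constant acceleration, so that $H=SE(2)$. Now $e_0$ is the rotation generator. Every $d\neq0$ is critical, with $e_1$ the translation by $B(d)e_0$. Universal observers still exist for bounded position and speed, but none is invariant along any direction.

### C. Position-aided inertial navigation

*a) Motion equations and symmetries.* Take the flat-Earth navigation model of [1], with the velocity expressed in the Earth frame. Replace the velocity sensor and the magnetometer by a position sensor. We obtain (1) with $H=SO(3)$, where $g\neq0$ is gravity, $u$ is the accelerometer signal and $\Omega$ is the gyroscope signal.

Besides changes of body frame, the system is invariant under the group $G$ generated by the translations and the rotations about a vertical axis. Identifying $\mathfrak h$ with $\mathbb R^3$,

$$
B_0\theta=g\times\theta,\qquad B(a)\theta=\theta\times a .
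$$

The hidden error at rest is the heading, $e_0=g/|g|$.

*b) Critical directions.* Let $d$ be non-vertical and put $e_1=d/|g|$. Then $B_0e_1=e_0\times d=B(d)e_0\neq0$ and $B(d)e_1=0$. So every non-vertical direction is critical.

*c) A universal observer.* For $\mathcal D=\mathbb Rg$, the first space in (9) is zero. With the Euclidean scalar products, (10) becomes

$$
V=k_1\big(|\theta|^2+|p|^2\big)+|\bar v|^2+2(g\times\theta)\cdot(\theta\times q_\perp-k_2\bar v)-2p\cdot v,
$$

where $\bar v=v-\theta\times w$ and $q_\perp$ is the horizontal position. This form is invariant under rotations about the vertical line through the origin, and $\Gamma$ in (11) is equivariant. So the nine-state observer (13) preserves these rotations as well as the vertical translations. The origin may be placed anywhere.

*d) Subgroups.* Let $G'$ be a connected Lie subgroup of $G$. The rotation rate is a linear form on its Lie algebra, and the kernel of this form consists of translations.

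If one of these translations is non-vertical, Theorem 1 applies. Otherwise the Lie algebra is spanned by vertical translations and at most one screw motion about a vertical line. Then $G'$ leaves a vertical line invariant, and paragraph c) applies with the origin on that line. We have proved the following.

**Theorem 4.** *Consider position-aided inertial navigation, and let $G'$ be a connected Lie subgroup of $G$.*

*(i) If $G'$ leaves a vertical line invariant, then for every $\rho>0$ there is a smooth nine-state observer, invariant under $G'$ and under changes of body frame, that is universal for flights within distance $\rho$ of this line at speeds up to $\rho$.*

*(ii) Otherwise no $G'$-invariant pre-observer in the sense of Definition 1, with any $m\geq0$, is universal on any neighbourhood of a rest point.*

## IV. Conclusion

Making an observer invariant costs nothing at an equilibrium [1], but it can cost convergence in every neighbourhood of that equilibrium. For instance, freeze $\hat q_\perp$ in the gain of the navigation observer (13). The result is translation invariant and has the same linearization at the corresponding rest state. By Theorem 1 it fails along arbitrarily small observable motions.

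For position-aided navigation, a designer must give up at least one of the following:

- invariance under horizontal translations;
- a gain without memory of the past motion, as in Definition 1;
- convergence both at rest and around all small observable periodic motions.

The filters of [3] and [5] give up the second. Theorem 3 shows that, for bounded horizontal position and speed, one may give up the first instead. This also has a price. By (8), if $\int_0^\infty\Lambda\,d\omega\geq\sigma$ at every point of a segment of length $\rho$ in a critical direction, then $|\kappa|\geq2\sigma\rho/\pi$ somewhere on it. Over a large region, tilt errors at rest are then converted into large heading errors. All the convergence results here are local, and we have not studied the domain of attraction of (13).
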